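\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\journal{\ }

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ct}{C_{\mathrm{tab}}}
\newcommand{\Cc}{C_{\mathrm{cmp}}}

\begin{document}
\begin{frontmatter}

\title{On the Capacity of Programmable Noisy Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A code for a noisy computation is designed for one function. This paper asks how much capacity remains when the input must be encoded {\em before the function is chosen}. The device applies the same Boolean function to each input letter, and the results go through a memoryless channel. The function is either arbitrary (a lookup table) or a threshold function (a comparator). It is known to the decoder but not to the encoder.

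For a single function, capacity grows as the logarithm of the alphabet size. For tables and comparators followed by a binary symmetric channel with crossover probability $0<p<1/2$, it is shown to stay bounded. Its supremum over all alphabets is within one nat of $\ln(1/h(p))$, where $h$ is the binary entropy. As $p\to0$, this supremum is $\ln(1/h(p))-1+o(1)$ for tables and $\ln(1/h(p))-\ln 2+o(1)$ for comparators. For comparators and $1/4\le p<1/2$, it is exactly $\frac{1-2p}{2}\ln\frac{1-p}{p}$. For any finite output channel, the supremum for comparators is determined within a factor of two. In particular, it is infinite for erasure channels of positive capacity.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Since Elias \cite{Elias}, a difficulty in the information theory of computation has been to keep the reliable encoder from doing the work of the noisy device. The early restrictions, among them independent coding of operands, led to negative results, see \cite{Ahlswede}. Winograd and Cowan \cite{WC} relaxed them and obtained a coding theorem for decomposable modules, that is, perfect functions followed by a noisy channel.

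Simon \cite{Simon} attaches to a function $f$ and a noisy device $F$ the capacity $\sup_X[\overline H(X)-\overline H(f(X)|F(X))]$. This quantity counts the input sequences on which the expected result can be decoded. To limit the role of the encoder, \cite{Simon} proposes that it be injective. However, the input code consists of large parts of the inverse images, by $f$, of the words of a channel code. The encoder is therefore still built around $f$.

In a programmable machine, data are stored first and the instruction is chosen later. This suggests the question studied here: {\em how many inputs can be used if one input code must serve every function that the device can be set to compute?} The question does not seem to have been raised before. Zhu and Frey \cite{ZF} also hide a Boolean function from the transmitter, but in their model the channel carries a word which does not depend on the function, and only one bit is requested. Here the function is applied before the noise, and the whole block of results must be recovered.

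Two decomposable devices are considered, the lookup table and the comparator. Let $\Ct$ and $\Cc$ be the suprema of their capacities over all finite input alphabets, in nats per use. For a single function, the corresponding supremum is infinite. For the binary symmetric channel BSC$(p)$, $0<p<1/2$, it is proved that
$$
\ln\frac1{h(p)}-1\ \le\ \Ct\ \le\ \Cc\ \le\ \ln\frac1{e^{h(p)}-1}\ <\ \ln\frac1{h(p)} .
$$
Thus the noise level alone limits the number of input bits handled per use, however wide the input words are. The gap of one nat is closed when $p\to0$:
$$
\Ct=\ln\frac1{h(p)}-1+o(1),\qquad \Cc=\ln\frac1{h(p)}-\ln2+o(1).
$$
For comparators and $1/4\le p<1/2$, there is an exact formula,
$$
\Cc=\frac{1-2p}{2}\ln\frac{1-p}{p},
$$
which by the previous line does not hold for small $p$. Boundedness depends on the kind of noise: on an erasure channel of positive capacity, $\Cc=\infty$.

Two lines of earlier work are technically close. First, the outputs of a comparator for increasing thresholds form an increasing chain of binary words, like the states of a write-once memory \cite{RS}. Heegard \cite{Heegard} gave achievable rates for such memories with noise, and for comparators the one-letter case of Proposition~\ref{P:coding} is a binning bound of the same type. The problems differ, since the reader of a memory needs only a message and not the state. Second, \cite{Sam} and \cite{HSS} bound the number of low-weight words of a linear code which decodes erasures. The constant $e^{h(p)}-1$ corresponds to the constant of \cite{HSS} at erasure probability $h(p)/\ln2$. The converses below also bound numbers of close words, but for arbitrary codes and in terms of entropy. The origin of each tool is indicated where it is used.

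Part~\ref{Part1} gives the model (Section~\ref{S:model}) and a multi-letter coding theorem (Section~\ref{S:coding}). Part~\ref{Part2} deals with a fixed channel. Section~\ref{S:general} gives a recursive code for comparators. Section~\ref{S:sym} develops the converse method and derives the exact formula and the one-nat bounds. Part~\ref{Part3} treats low noise, for comparators in Section~\ref{S:lowcmp} and for tables in Section~\ref{S:lowtab}. Two scalar inequalities are proved in the appendix.

\part{Preliminaries: programmable noisy computations}\label{Part1}

\section{Model for programmable noisy computations}\label{S:model}

This section fixes the notation and defines the capacities.

Logarithms are natural and $\bar t=1-t$. The binary entropy is $h(t)$ and the binary divergence is $d(s\|t)$. For a vector $G$, $G_{<i}$ stands for $(G_1,\ldots,G_{i-1})$, and $G_{>i}$ is defined likewise. Standard facts on entropy and hypothesis testing can be found in \cite{CT}.

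Let $\nu$ be a memoryless channel with input alphabet $\{0,1\}$, finite output alphabet $\mathcal Z$ and output distributions $\nu_0\ne\nu_1$. Set
$$
D_0=D(\nu_0\|\nu_1),\qquad D_1=D(\nu_1\|\nu_0),\qquad \zeta=\sum_z\sqrt{\nu_0(z)\nu_1(z)}<1 .
$$
If a random binary vector $Y$ is sent through $\nu$ and $Z$ is the output, the {\em equivocation} of $Y$ is $\Eq(Y)=H(Y|Z)$. The equivocation of a single bit of mean $t$ is denoted by $\Eq_1(t)$. It is a concave function of $t$.

Let $A=\{1,\ldots,q\}$ and let $\mathcal F$ be a set of functions $A\to\{0,1\}$. When set to $f\in\mathcal F$ and fed with $x\in A^n$, the device sends $f^n(x)=(f(x_1),\ldots,f(x_n))$ through $\nu$. In the terms of \cite{Simon}, each $f\in\mathcal F$ defines a noisy computation $f\times F$, where $F$ is the cascade of $f$ and $\nu$.

\begin{definition}
An $[M,n,\epsilon]$-code for $\mathcal F$ is a set $S\subset A^n$ of size $M$, with decoders $\mathcal V_f:\mathcal Z^n\to\{0,1\}^n$, $f\in\mathcal F$, such that for all $x\in S$ and $f\in\mathcal F$ the decoder $\mathcal V_f$ recovers $f^n(x)$ with probability at least $1-\epsilon$. The capacity $C_{\mathcal F}$ is the supremum of $\limsup\frac1n\ln M$ over sequences of codes with $n\to\infty$ and $\epsilon\to0$.
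\end{definition}

\begin{definition}
The {\em table} on $A$ is the set of all functions $A\to\{0,1\}$. The {\em comparator} on $A$ is the set of the functions $x\mapsto1_{\{x\le j\}}$, $0\le j\le q$. The suprema over $q$ of their capacities are denoted by $\Ct$ and $\Cc$.
\end{definition}

A code for the table is a code for the comparator, so $\Ct\le\Cc$.

\section{Coding theorem}\label{S:coding}

In this section, capacity is expressed through equivocations. The converse for comparators is then reduced to an inequality on two random vectors.

\begin{proposition}\label{P:coding}
With $r$ ranging over positive integers and $X$ over random vectors in $A^r$,
\begin{equation}\label{E:multi}
C_{\mathcal F}=\sup_{r,X}\frac1r\Big[H(X)-\sum_{f\in\mathcal F}\Eq(f^r(X))\Big].
\end{equation}
Moreover, for any $r$ and $X$,
\begin{equation}\label{E:linear}
C_{\mathcal F}\ge\frac1r\Big[H(X)-(q-1)\max_{f\in\mathcal F}\Eq(f^r(X))\Big].
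\end{equation}
\end{proposition}

For a single function, the expression under the supremum in (\ref{E:multi}) is the typical input rate of order $r$ of \cite{Simon}, and $C_{\{f\}}\ge\ln q-\ln2$. The direct part uses Slepian--Wolf coding \cite{SW}. For (\ref{E:linear}), a common linear map is used, as by K\"orner and Marton \cite{KM}.

\begin{proof}
If $X$ is uniform on an $[M,n,\epsilon]$-code, Fano's inequality gives $\Eq(f^n(X))\le(1+\epsilon n)\ln2$ for each $f$. This proves ``$\le$'' in (\ref{E:multi}).

Fix $X$ and $\gamma>0$, and let $\mathbf X\in A^{Nr}$ consist of $N$ independent copies of $X$. Let $L_f$ be a uniformly random matrix over $\mathbb F_2$ with $Nr$ columns and $\lceil N(\Eq(f^r(X))+\gamma)/\ln2\rceil$ rows. The word $f^{Nr}(\mathbf X)$ can be decoded from the channel output and the syndrome $L_ff^{Nr}(\mathbf X)$ with mean error tending to $0$. Indeed, it lies with high probability in a list of at most $e^{N(\Eq(f^r(X))+\gamma/2)}$ conditionally typical words, and the probability that another word of the list has the same syndrome is at most $e^{-N\gamma/2}$.

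Fix matrices for which the sum over $f$ of the error probabilities tends to $0$. By Markov's inequality and the equipartition property, for large $N$ there are at least $e^{N(H(X)-\gamma)}$ sequences $x$ on which this sum tends to $0$ uniformly. Group them according to $(L_ff^{Nr}(x))_{f\in\mathcal F}$ and let $S$ be the largest group. On $S$ the syndromes are constants, known to the decoders. Letting $N\to\infty$ and $\gamma\to0$ proves (\ref{E:multi}).

The same argument works with one matrix $L$ for all $f$, having the largest of the above numbers of rows. Let $P_c$ be the indicator vector of the positions where $x$ has the letter $c$. Each $Lf^{Nr}(x)$ is a sum of vectors $LP_c$, and $\sum_cLP_c$ does not depend on $x$. It is thus enough to group the sequences according to $LP_1,\ldots,LP_{q-1}$. This gives (\ref{E:linear}).
\end{proof}

For comparators, write $Y_j=(1_{\{X_i\le j\}})_{i\le r}$ and
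$$
\Phi(X)=H(X)-\sum_{j=0}^q\Eq(Y_j),\qquad\text{so that}\qquad\Cc=\sup_{q,r,X}\frac{\Phi(X)}r .
$$

\begin{definition}
An {\em increasing pair} is a pair $(U,V)$ of random binary vectors of the same length such that $U_i\le V_i$ for all $i$. Its {\em weight} is $w=\sum_i\E[V_i-U_i]$.
\end{definition}

\begin{lemma}\label{L:chain}
Let $a\in[0,1]$ and $\lambda<\infty$. If every increasing pair satisfies
$$
aH(V|U)+\bar aH(U|V)\le\lambda w+a\Eq(V)+\bar a\Eq(U),
$$
then $\Cc\le\lambda$.
\end{lemma}

\begin{proof}
The chain $Y_0\le\cdots\le Y_q$ determines $X$, and its two ends are constant. Hence $H(X)$ is at most $\sum_jH(Y_j|Y_{j-1})$ and at most $\sum_jH(Y_{j-1}|Y_j)$. The weights of the pairs $(Y_{j-1},Y_j)$ add up to $r$. Summing the assumption over these pairs gives $\Phi(X)\le\lambda r$.
\end{proof}

\part{Capacity for a fixed channel}\label{Part2}

\section{Arbitrary channels}\label{S:general}

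In this section, $\Cc$ is determined within a factor of two for every channel. The conventions are $1/\infty=0$ and $1/0=\infty$.

\begin{proposition}\label{P:general}
For any channel $\nu$,
$$
\Big(\frac1{D_0}+\frac1{D_1}\Big)^{-1}\le\Cc\le\min(D_0,D_1).
$$
\end{proposition}

The lower bound is the resistor-average distance of \cite{JS}. It comes from a construction which can be iterated. All the letters of a block receive a common most significant digit, so that a given threshold cuts very few blocks. Marker letters tell the decoder when a block is cut. The upper bound uses the divergence argument of capacity per unit cost \cite{Verdu}.

\begin{proof}
{\em Upper bound.} Assume $D_1<\infty$. Let $(U,V)$ be an increasing pair and $Z$ the output for $V$. Then
$$
H(V|U)\le I(V;Z|U)+\Eq(V)\le\sum_i\E\,D(\nu_{V_i}\|\nu_{U_i})+\Eq(V)=wD_1+\Eq(V).
$$
Lemma~\ref{L:chain} with $a=1$ gives $\Cc\le D_1$. Exchanging the roles of $U$ and $V$ gives $\Cc\le D_0$.

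{\em Lower bound.} Fix $K>0$ such that $\zeta^K\le e^{-2}$. Let $X$ be a random vector in $\{1,\ldots,q\}^r$ and let $\gamma>0$. For an integer $m\to\infty$, set
$$
k_0=\lceil(D_0^{-1}+\gamma)\ln m\rceil,\quad k_1=\lceil(D_1^{-1}+\gamma)\ln m\rceil,\quad N=\lceil(K/r)\ln m\rceil .
$$
Order the alphabet $\{1,\ldots,m\}\times\{0,\ldots,q+1\}$ lexicographically. Let $J$ be uniform on $\{1,\ldots,m\}$ and let $X^{(1)},\ldots,X^{(N)}$ be copies of $X$, all independent. The vector $X'$ consists of $k_1$ letters $(J,0)$, then the $Nr$ letters $(J,X^{(l)}_i)$, then $k_0$ letters $(J,q+1)$. Thus $H(X')=\ln m+NH(X)$.

Let $Y'_{j,v}$ be the result of comparing $X'$ with the threshold $(j,v)$, and assume first that $v\le q$. This word is all ones if $J<j$ and all zeros if $J>j$. If $J=j$, it is
$$
1^{k_1}\,Y_v^{(1)}\cdots Y_v^{(N)}\,0^{k_0}.
$$
By Stein's lemma, some test on the first $k_1$ outputs accepts with probability $1-o(1)$ under $\nu_1$ and with probability $o(1/m)$ under $\nu_0$. If $D_1=\infty$, it suffices to look for an output which is impossible under $\nu_0$. There is a similar test on the last $k_0$ outputs, with $\nu_0$ and $\nu_1$ exchanged.

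Declare $J=j$ if both tests accept. Otherwise, choose between the two constant words by maximum likelihood. When one of these words was sent, the maximum likelihood rule errs with probability at most $\zeta^{Nr}\le m^{-2}$. Since $P(J=j)=1/m$, the sign of $J-j$ is found with error probability $o(1/m)$, uniformly in $(j,v)$. By Fano's inequality,
$$
\Eq(Y'_{j,v})\le o\Big(\frac{\ln m}m\Big)+\frac Nm\,\Eq(Y_v).
$$
For $v=q+1$ only the two constant words occur, so the equivocation is $o(\ln m/m)$.

Summing over the $m(q+2)$ thresholds gives $\Phi(X')\ge(1-o(1))\ln m+N\Phi(X)$. The length of $X'$ is $k_0+k_1+Nr$. Letting $m\to\infty$ and then $\gamma\to0$,
$$
(D_0^{-1}+D_1^{-1}+K)\,\Cc\ge1+K\,\Phi(X)/r .
$$
The constant $K$ does not depend on $X$, so $\Phi(X)/r$ can be replaced by its supremum $\Cc$. Hence either $\Cc=\infty$ or $(D_0^{-1}+D_1^{-1})\Cc\ge1$.
\end{proof}

\begin{corollary}
Let $0<p<1$. For the erasure channel with erasure probability $p$, $\Cc=\infty$. For the channel which preserves $0$ and changes $1$ into $0$ with probability $p$, $\Ct=\Cc=\ln(1/p)$.
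\end{corollary}

\begin{proof}
In the first case $D_0=D_1=\infty$. In the second case $D_0=\ln(1/p)$, and it remains to bound $\Ct$ from below. Let $X$ repeat one uniform letter $r$ times, with $q=\lceil e^{r\rho}\rceil$ and $0<\rho<\ln(1/p)$. For large $r$, each equivocation is at most $h(p^r)$, and $qh(p^r)\to0$. So (\ref{E:linear}) gives $\Ct\ge\rho$.
\end{proof}

\section{Symmetric channels}\label{S:sym}

The upper bound of Proposition~\ref{P:general} treats $H(V|U)$ and $H(U|V)$ separately. It is shown in this section that they cannot both be large. From now on $\nu$ is {\em symmetric}: some involution of $\mathcal Z$ exchanges $\nu_0$ and $\nu_1$. Then $D_0=D_1=D$, and complementing a vector does not change its equivocation. For BSC$(p)$, $D=(1-2p)\ln(\bar p/p)$.

\begin{proposition}\label{P:exact}
If $\nu$ is symmetric and $D\le3/5$, then $\Cc=D/2$. This applies to BSC$(p)$ for $1/4\le p<1/2$.
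\end{proposition}

\begin{proposition}\label{P:bsc}
For BSC$(p)$, $0<p<1/2$,
$$
\ln\frac1{h(p)}-1\le\Ct\le\Cc\le\ln\frac1{e^{h(p)}-1}.
$$
\end{proposition}

For example, at $p=10^{-3}$, a single Boolean function of $32$-bit words can be computed at more than $31.9$ input bits per use. The capacity of the table on the same words is between $5.5$ and $7$ bits per use.

\subsection{An auxiliary observation}

Both converses rely on one artificial observation $G$, which serves as a noisy version of $U$ and as a noisy version of $V$. It is an auxiliary receiver in the sense of \cite{GN}.

Let $(U,V)$ be an increasing pair and let $a,b_0,b_1\in(0,1)$. Given $(U,V)$, the bits $G_i$ are drawn independently, using fresh randomness, with
$$
P(G_i=1\,|\,U,V)=\begin{cases}b_0&\text{if }(U_i,V_i)=(0,0),\\ \bar a&\text{if }(U_i,V_i)=(0,1),\\ \bar b_1&\text{if }(U_i,V_i)=(1,1).\end{cases}
$$
Define the random variables
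$$
u_i=P(G_i=1|U,G_{<i}),\quad v_i=P(G_i=0|V,G_{<i}),\quad s_i=P(V_i\ne U_i|U,G_{<i}).
$$
Given a value of $(U,G_{<i})$, the information carried by $G_i$ on $V$ is zero if $U_i=1$. If $U_i=0$, then $u_i=s_i\bar a+\bar s_ib_0$, and this information is
\begin{equation}\label{E:step}
s_i\,d(\bar a\|u_i)+\bar s_i\,d(b_0\|u_i)=s_i\,d(\bar a\|b_0)-d(u_i\|b_0).
\end{equation}
Now $H(V|U)\le I(V;G|U)+H(V|G)$ and $\sum_i\E s_i=w$. The chain rule therefore gives the first of the inequalities
\begin{align}
H(V|U)&\le w\,d(\bar a\|b_0)-\sum_i\E[\bar U_i\,d(u_i\|b_0)]+H(V|G),\label{E:up}\\
H(U|V)&\le w\,d(a\|b_1)-\sum_i\E[V_i\,d(v_i\|b_1)]+H(U|G).\label{E:down}
\end{align}
The second follows by {\em complementation}, that is, by replacing $(U,V,G)$ with $(\bar V,\bar U,\bar G)$. This operation exchanges $a$ with $\bar a$, $b_0$ with $b_1$, and $u_i$ with $v_i$.

The negative sum in each inequality will pay for the last term of the other one. Let $H_b(t,v)$ denote $H(\xi|g)$ for two bits $\xi,g$ with $P(\xi=1)=t$, $P(g=1|\xi=0)=b$ and $P(g=0|\xi=1)=v$.

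\begin{lemma}\label{L:compare}
Let $\Psi$ be a convex function on $[0,1]$ such that $H_{b_0}(t,v)\le\Eq_1(t)+t\Psi(v)$ for all $t,v\in[0,1]$. Then
$$
H(V|G)\le\Eq(V)+\sum_i\E[V_i\Psi(v_i)].
$$
\end{lemma}

The proof uses the telescoping argument known for more capable channels \cite{ElGamal}. The term in $\Psi$ accounts for the memory of the channel from $V$ to $G$.

\begin{proof}
Let $Z$ be the output of $\nu$ for $V$, independent of $(U,G)$ given $V$. Set $Q_i=(G_{<i},Z_{>i})$. Replacing the $Z_i$ by the $G_i$ one at a time,
\begin{align*}
H(V|G)-H(V|Z)&=\sum_i\big[I(V;Z_i|Q_i)-I(V;G_i|Q_i)\big]\\
&\le\sum_i\big[I(V_i;Z_i|Q_i)-I(V_i;G_i|Q_i)\big]\\
&=\sum_i\big[H(V_i|Q_i,G_i)-H(V_i|Q_i,Z_i)\big].
\end{align*}
Fix a value of $Q_i$ and let $t=P(V_i=1|Q_i)$. Since $V_i=0$ forces $U_i=0$, $P(G_i=1|V_i=0,Q_i)=b_0$. Since $v_i=P(G_i=0|V,Q_i)$, the probability $v=P(G_i=0|V_i=1,Q_i)$ equals $\E[v_i|V_i=1,Q_i]$. The contribution of this value of $Q_i$ is $H_{b_0}(t,v)-\Eq_1(t)\le t\Psi(v)$. By convexity, it is at most $\E[V_i\Psi(v_i)|Q_i]$.
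\end{proof}

To check the assumption, $H(\xi|g)$ is bounded by the cross-entropy of the predictor which gives odds $r_g$ to $\xi=1$. For any $r_0,r_1>0$,
\begin{multline}\label{E:cross}
H_b(t,v)\le\bar t\,\big[\bar b\ln(1+r_0)+b\ln(1+r_1)\big]\\
+t\,\big[v\ln(1+1/r_0)+\bar v\ln(1+1/r_1)\big].
\end{multline}

\begin{lemma}\label{L:criterion}
Let $0<\theta<1$, and let $b<1/2$ satisfy $4b\bar b=\theta^2$. Assume that for each $t\in(0,1)$ there is $y>0$ such that
\begin{equation}\label{E:criterion}
\bar t\Big[\bar b\ln\Big(1+\frac y{2\bar b}\Big)+b\ln\Big(1+\frac y{2b}\Big)\Big]+t\ln\Big(1+\frac{\theta^2}y\Big)\le\Eq_1(t).
\end{equation}
Then $\Cc\le\ln(1/\theta)$.
\end{lemma}

\begin{proof}
Take $r_0=y/(2\bar b)$ and $r_1=y/(2b)$ in (\ref{E:cross}). By concavity of the logarithm, the second bracket there is at most
$$
d(v\|b)+\ln(1+b/r_0+\bar b/r_1)=d(v\|b)+\ln(1+\theta^2/y).
$$
So $H_b(t,v)\le\Eq_1(t)+t\,d(v\|b)$, which also holds trivially for $t\in\{0,1\}$.

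Choose $a=1/2$ and $b_0=b_1=b$. Lemma~\ref{L:compare} with $\Psi=d(\cdot\|b)$ bounds $H(V|G)$ and, by complementation, $H(U|G)$. When (\ref{E:up}) and (\ref{E:down}) are added, the sums cancel:
$$
H(V|U)+H(U|V)\le2w\,d(\tfrac12\|b)+\Eq(U)+\Eq(V).
$$
Since $d(\frac12\|b)=\ln(1/\theta)$, Lemma~\ref{L:chain} gives the result.
\end{proof}

\subsection{The exact capacity of very noisy comparators}

The proof of Proposition~\ref{P:exact} needs one more lemma.

\begin{lemma}\label{L:quad}
If $\nu$ is symmetric and $D<\infty$, then $h(t)-\Eq_1(t)\le Dt\bar t$ on $[0,1]$.
\end{lemma}

\begin{proof}
The left side is the mutual information $H(\bar t\nu_0+t\nu_1)-H(\nu_0)$. It vanishes at $0$ and $1$, with slopes $D$ and $-D$. The difference $\varphi$ between the right and left sides thus has double zeros at $0$ and $1$. Moreover,
$$
\varphi^{(4)}(t)=2\sum_z\frac{(\nu_1(z)-\nu_0(z))^4}{(\bar t\nu_0(z)+t\nu_1(z))^3}\ge0,
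$$
the sum being over the common support of $\nu_0$ and $\nu_1$. The remainder formula of Hermite interpolation gives $\varphi(t)=\varphi^{(4)}(t')\,t^2\bar t^{\,2}/24\ge0$ for some $t'\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:exact}]
Proposition~\ref{P:general} gives $\Cc\ge D/2$. For the converse, take $\theta^2=e^{-D}$ and $y=t/\bar t$. The left side of (\ref{E:criterion}) becomes
$$
h(t)-\bar t\,d(b\,\|\,\bar tb+t/2)+t\ln(t+\bar te^{-D}).
$$
By Pinsker's inequality, the divergence is at least $2t^2(\frac12-b)^2=t^2(1-e^{-D})/2$. Furthermore,
$$
\ln(t+\bar te^{-D})+D\bar t=t\bar t\int_0^{e^D-1}\frac{s\,ds}{(1+s)(1+ts)}\le t\bar t\,(e^D-1-D).
$$
The left side of (\ref{E:criterion}) is therefore at most
$$
h(t)-Dt\bar t-t^2\bar t\,\Big[\frac{1-e^{-D}}2-(e^D-1-D)\Big].
$$
The bracket is concave in $D$, is zero at $0$, and exceeds $0.003$ at $3/5$. So it is nonnegative on $[0,3/5]$. By Lemma~\ref{L:quad}, (\ref{E:criterion}) holds, and $\Cc\le D/2$. Finally, $D\le\frac12\ln3<3/5$ for BSC$(p)$ with $1/4\le p<1/2$.
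\end{proof}

\subsection{The binary symmetric channel}

The proof of Proposition~\ref{P:bsc} relies on the following lemma, proved in the appendix.

\begin{lemma}\label{L:product}
Let a bit $\xi$ of mean $t\in(0,1)$ be sent through BSC$(p)$, $0<p<1/2$, with output $Z$. Let $\alpha_j=\E[-\ln P(\xi=j|Z)\mid\xi=j]$. Then
$$
(e^{\alpha_0}-1)(e^{\alpha_1}-1)\ge(e^{h(p)}-1)^2 .
$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:bsc}]
Apply (\ref{E:linear}) with $r=1$, $q=\lceil1/h(p)\rceil$ and $X$ uniform. Since $\Eq_1\le h(p)$ and $(q-1)h(p)\le1$, this gives the lower bound.

For the upper bound, take $\theta=e^{h(p)}-1$ and $y=e^{\alpha_0}-1$. By concavity, the bracket in (\ref{E:criterion}) is at most $\ln(1+y)=\alpha_0$. By Lemma~\ref{L:product}, $\ln(1+\theta^2/y)\le\alpha_1$. As $\Eq_1(t)=\bar t\alpha_0+t\alpha_1$, Lemma~\ref{L:criterion} applies.
\end{proof}

\part{Capacity at low noise}\label{Part3}

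In this part the channel is BSC$(p)$, $p\to0$, and $\ell=\ln(1/h(p))$. Error terms may depend on the fixed parameters $a$ and $\gamma$ introduced below. They do not depend on the alphabet, the block length or the code.

\section{Comparators}\label{S:lowcmp}

It is shown in this section that sorted blocks are asymptotically optimal inputs for comparators.

\begin{proposition}\label{P:lowcmp}
For BSC$(p)$, $\Cc=\ell-\ln2+o(1)$ as $p\to0$.
\end{proposition}

The converse relies on two lemmas. They are stated with an arbitrary weight $a$ and with a remainder term, both of which are needed for tables. Fix $a,\gamma\in(0,1)$ and set
\begin{equation}\label{E:param}
\eta_0=\bar\gamma\,\bar a\,e^{h(a)}h(p),\quad\eta_1=\bar\gamma\,a\,e^{h(a)}h(p),\quad b_0=\eta_0^{1/a},\quad b_1=\eta_1^{1/\bar a}.
\end{equation}
For $b<\gamma$, let
$$
d^*(v\|b)=d(v\|b)-1_{\{v>\gamma\}}\,d(v\|\gamma).
$$
This function of $v$ equals $d(v\|b)$ up to $\gamma$ and then follows the tangent at $\gamma$. It is convex and nonnegative. The first lemma is proved in the appendix.

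\begin{lemma}\label{L:scalar}
For $p$ small enough and all $t,v\in[0,1]$,
$$
H_{b_0}(t,v)\le\Eq_1(t)+t\,\frac{\bar a}a\,d^*(v\|b_1).
$$
\end{lemma}

\begin{lemma}\label{L:weighted}
There is $\lambda=\ell-h(a)-\ln\bar\gamma+o(1)$ such that, for $p$ small enough, every increasing pair satisfies
\begin{multline*}
aH(V|U)+\bar aH(U|V)+a\sum_i\E\big[\bar U_i1_{\{u_i>\gamma\}}d(u_i\|\gamma)\big]\\
\le\lambda w+a\Eq(V)+\bar a\Eq(U),
\end{multline*}
where $G$ and $u_i$ are defined with the parameters (\ref{E:param}).
\end{lemma}

\begin{proof}
Lemmas~\ref{L:compare} and~\ref{L:scalar} give the first of the inequalities
\begin{align*}
aH(V|G)&\le a\Eq(V)+\bar a\sum_i\E[V_i\,d^*(v_i\|b_1)],\\
\bar aH(U|G)&\le\bar a\Eq(U)+a\sum_i\E[\bar U_i\,d^*(u_i\|b_0)].
\end{align*}
The second follows by complementation, because replacing $a$ by $\bar a$ in (\ref{E:param}) exchanges $b_0$ and $b_1$. Add them to $a$ times (\ref{E:up}) and $\bar a$ times (\ref{E:down}), and use $d^*(v_i\|b_1)\le d(v_i\|b_1)$. The claim follows with
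\begin{align*}
\lambda&=a\,d(\bar a\|b_0)+\bar a\,d(a\|b_1)\\
&=-h(a)-\bar a\ln\eta_0-a\ln\eta_1+o(1)=\ell-h(a)-\ln\bar\gamma+o(1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:lowcmp}]
The upper bound follows from Lemmas~\ref{L:chain} and~\ref{L:weighted} with $a=1/2$, since $\gamma$ is arbitrary.

For the lower bound, let $X$ be uniform on the nondecreasing sequences of $A^r$. There are at least $q^r/r!$ of them. Each $Y_j$ has the form $1^K0^{r-K}$ with $K$ random. Let $P(z|k)$ be the probability of the output $z$ when $K=k$. The cross-entropy bound gives
$$
\Eq(Y_j)\le\E\ln\sum_{k=0}^r\frac{P(Z|k)}{P(Z|K)}\le\E\sum_{k\ne K}\ln\Big(1+\frac{P(Z|k)}{P(Z|K)}\Big).
$$
Given $K$, the ratio is a product of $|k-K|$ independent factors. Each factor equals $\bar p/p$ with probability $p$, and $p/\bar p$ otherwise. A term with $|k-K|=1$ has mean $h(p)$. Any term has mean at most $\zeta^{|k-K|}$, where $\zeta=2\sqrt{p\bar p}$, because $\ln(1+x)\le\sqrt x$. Hence
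$$
\Eq(Y_j)\le\Delta:=2h(p)+\frac{2\zeta^2}{1-\zeta}=(2+o(1))\,h(p).
$$
Take $q=\lceil r/\Delta\rceil$ and let $r\to\infty$. Then $\frac1r\ln(q^r/r!)\to1+\ln(1/\Delta)$, while $\sum_j\Eq(Y_j)\le(q-1)\Delta\le r$. Thus $\Cc\ge\ln(1/\Delta)=\ell-\ln2+o(1)$.
\end{proof}

\section{Tables}\label{S:lowtab}

In this section, the code behind the lower bound of Proposition~\ref{P:bsc} is shown to be asymptotically optimal among all codes on all alphabets. That code uses only $\lceil1/h(p)\rceil$ letters and fixes a linear syndrome for each of them.

\begin{proposition}\label{P:lowtab}
For BSC$(p)$, $\Ct=\ell-1+o(1)$ as $p\to0$.
\end{proposition}

The term $-1$ comes from the fact that two letters cannot occupy the same position. It is extracted by revealing the letters in random order, as in Radhakrishnan's proof of Br\'egman's theorem \cite{Rad}. This works only if the positions of a letter are hard to predict from one another. The remainder term of Lemma~\ref{L:weighted} provides that property for every code of high rate.

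\begin{proof}
Only the upper bound remains to be proved. Fix $0<a\le1/4$, and then $\gamma>0$ so small that
\begin{equation}\label{E:gamma}
a\bar a\Big(\frac12\ln\frac1\gamma-1\Big)\ge\frac3a .
\end{equation}
In particular $\gamma<e^{-2}$. Let $X$ be uniform on an $[M,n,\epsilon]$-code for the table on $A$. Let $P_c=(1_{\{X_i=c\}})_{i\le n}$, and let $Y_T=\sum_{c\in T}P_c$ for $T\subset A$. For given $p$ and $q$, only large $n$ and small $\epsilon$ matter. So, by Fano's inequality, it may be assumed that $q\,\Eq(Y_T)\le pn$ for all $T$. It may also be assumed that $H(X)\ge n(\ell-1)$.

For $c\in A$ and $T\subset A\setminus\{c\}$, consider the increasing pair
$$
U=Y_T,\qquad V=Y_T+P_c .
$$
Let $\langle\cdot\rangle$ denote the operation of averaging uniformly over $T$, summing over $c$ and dividing by $n$. Then $\langle w\rangle=1$, and $\langle\Eq(U)\rangle$ and $\langle\Eq(V)\rangle$ are at most $p$. Replacing $T$ by its complement in $A\setminus\{c\}$ turns $(U,V)$ into $(\bar V,\bar U)$. Therefore
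$$
\phi:=\langle H(V|U)\rangle=\langle H(U|V)\rangle .
$$
Lemma~\ref{L:weighted}, used with $1/2$ in place of $a$, gives
\begin{equation}\label{E:phi}
\phi\le\ell-\ln2-\ln\bar\gamma+o(1).
\end{equation}

{\em Step 1: revealing the letters in random order.} Let $T'$ be a uniform subset of $A$. Independently, give the letters independent uniform times in $[0,1]$, and let $R_c$ be the set of letters which come before $c$. For every outcome of these choices, the chain rule gives
$$
H(X)\le n\ln2+H(X|Y_{T'})\le n\ln2+\sum_cH(P_c|Y_{T'},Y_{R_c}).
$$
In the term of index $c$, the set $T'$ can be replaced by whichever of $T'$ and $A\setminus T'$ does not contain $c$. This is a uniform subset of $A\setminus\{c\}$. Averaging gives
\begin{equation}\label{E:order}
\frac{H(X)}n\le\ln2+\phi-\Gamma,\qquad\Gamma=\int_0^1\big\langle\E_R\,I(P_c;Y_R|U)\big\rangle\,d\tau,
\end{equation}
where $R$ contains each letter other than $c$ independently with probability $\tau$, and is independent of $T$. Since $\Gamma\ge0$, (\ref{E:phi}) and (\ref{E:order}) show that $\ell-2\le\phi\le\ell$ for small $p$.

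{\em Step 2: locating the probabilities $u_i$.} For each pair $(U,V)$, form $G$ with the parameters (\ref{E:param}). Here $s_i=P(X_i=c|U,G_{<i})$. It vanishes if $U_i=1$, and $u_i\ge\bar as_i$. For a condition $\mathcal C$ on $u_i$, let
$$
\mu(\mathcal C)=\Big\langle\sum_i\E[s_i1_{\mathcal C}]\Big\rangle .
$$
The total mass of $\mu$ is $\langle w\rangle=1$.

If $u_i>\sqrt\gamma$, then
$$
d(u_i\|\gamma)\ge u_i\Big(\ln\frac{u_i}\gamma-1\Big)\ge\bar as_i\Big(\frac12\ln\frac1\gamma-1\Big).
$$
Applying $\langle\cdot\rangle$ to Lemma~\ref{L:weighted} gives, for small $p$,
$$
a\bar a\Big(\frac12\ln\frac1\gamma-1\Big)\,\mu(u_i>\sqrt\gamma)\le\lambda+p-\phi\le3 .
$$
By (\ref{E:gamma}), $\mu(u_i>\sqrt\gamma)\le a$.

If $u_i<\sqrt{b_0}$, then
$$
d(\bar a\|u_i)\ge\frac{\bar a}2\ln\frac1{b_0}-\ln2=\frac{\bar a}{2a}\,\ell-O(1).
$$
By the left side of (\ref{E:step}), $\sum_i\E[s_i\,d(\bar a\|u_i)]\le I(V;G|U)\le H(V|U)$. Since $\phi\le\ell$, it follows that $\mu(u_i<\sqrt{b_0})\le2a/\bar a+o(1)\le3a$. Altogether,
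\begin{equation}\label{E:good}
\mu\big(\sqrt{b_0}\le u_i\le\sqrt\gamma\big)\ge1-4a .
\end{equation}

{\em Step 3: bounding $\Gamma$.} The vector $G$ is generated from $(U,P_c)$. By data processing and the chain rule,
$$
I(P_c;Y_R|U)\ge I(G;Y_R|U)\ge\sum_iI\big(G_i;1_{\{X_i\in R\}}\,\big|\,U,G_{<i}\big).
$$
Fix $c$, $T$, $i$ and a value of $(U,G_{<i})$ with $U_i=0$ and $\sqrt{b_0}\le u_i\le\sqrt\gamma$. Let $\pi$ be the conditional probability that $X_i\in R$. This event forces $V_i=0$. Hence, given in addition that $G_i=1$, it has probability $\pi'=\pi b_0/u_i\le\sqrt{b_0}$. The conditional information is at least
$$
u_i\,d(\pi'\|\pi)\ge\bar as_i\,d(\pi'\|\pi)\ge\bar as_i\Big[(1-\sqrt{b_0})\ln\frac1{1-\pi}-h(\sqrt{b_0})\Big].
$$
The joint distribution of $(X,U,G)$ does not depend on $R$. So
$$
\E_R\,\pi=\tau(1-s_i)\ge\tau(1-2\sqrt\gamma).
$$
The function $-\ln(1-\pi)$ is convex and increasing. Averaging over $R$, integrating over $\tau$ and using (\ref{E:good}) therefore gives
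$$
\Gamma\ge\bar a(1-4a)\,\kappa(\gamma)-o(1),\qquad\kappa(\gamma)=-\int_0^1\ln\big(1-\tau(1-2\sqrt\gamma)\big)\,d\tau .
$$

With (\ref{E:phi}) and (\ref{E:order}), and since no error term depends on $q$,
$$
\limsup_{p\to0}\,(\Ct-\ell)\le-\ln\bar\gamma-\bar a(1-4a)\,\kappa(\gamma).
$$
As $\gamma\to0$, $\kappa(\gamma)\to1$. Letting then $a\to0$ completes the proof.
\end{proof}

\section{Further work}

The constant $3/5$ in Proposition~\ref{P:exact} has not been optimized. By Proposition~\ref{P:lowcmp}, the formula $\Cc=D/2$ fails on BSC$(p)$ for small $p$. The set of crossover probabilities for which it holds remains to be found, as does the exact value of $\Ct$ for a fixed $p$.

It is not decided here whether $\Ct$ is finite on the erasure channel. The markers of Section~\ref{S:general} depend on the order of the alphabet and do not work for tables. On the other hand, since $\Cc=\infty$ on that channel, no converse based on a single chain of functions can settle the question.

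\appendix

\section{Proofs of Lemmas \ref{L:product} and \ref{L:scalar}}

\begin{proof}[Proof of Lemma \ref{L:product}]
Let $\delta=1-2p$, $c=e^{-h(p)}$ and $\theta=1/c-1\in(0,1)$. Let $\pi=P(Z=1)$ and $z=\ln(\pi/\bar\pi)$. Then $|z|<z_0=\ln(\bar p/p)$, and $z=z_0$ corresponds to $t=1$. By Bayes' rule and the identity $\bar t=(\bar p\bar\pi-p\pi)/\delta$,
$$
e^{-\alpha_0}=c\,\bar t\,\bar\pi^{-\bar p}\pi^{-p}=\frac c\delta\big(\bar pe^{-pz}-pe^{\bar pz}\big)=:x(z).
$$
Symmetrically, $e^{-\alpha_1}=x(-z)$. It must be shown that the even function
$$
g(z)=1-x(z)-x(-z)+(1-\theta^2)\,x(z)x(-z)
$$
is nonnegative on $[0,z_0]$. Since $x(0)=c$, $g(0)=0$. Since $x(z_0)=0$ and $x(-z_0)=1$, $g(z_0)=0$. Furthermore,
\begin{align*}
x(z)+x(-z)&=\frac{2c}\delta\big(\bar p\cosh pz-p\cosh\bar pz\big),\\
x(z)x(-z)&=\frac{c^2}{\delta^2}\big(p^2+\bar p^2-2p\bar p\cosh z\big).
\end{align*}
Hence $g(z)=\sum_{k\ge1}g_kz^{2k}/(2k)!$, with
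$$
g_k=\frac{2cp\bar p}\delta\Big[\bar p^{\,2k-1}-p^{2k-1}-\frac{c(1-\theta^2)}\delta\Big].
$$
The sequence $g_k$ decreases, because for $m\ge1$
$$
(\bar p^{\,m}-p^m)-(\bar p^{\,m+2}-p^{m+2})=p\bar p\,\big[\bar p^{\,m-1}(1+\bar p)-p^{m-1}(1+p)\big]>0 .
$$
As $g(z_0)=0$, this sequence takes both signs. Let $k^*$ be the last index with $g_k\ge0$. Every term of the series of $g(z)/z^{2k^*}$ is nonincreasing for $z>0$, and the sum vanishes at $z_0$. Thus $g\ge0$ on $[0,z_0]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:scalar}]
Let $B(t,v)=H_{b_0}(t,v)-t\frac{\bar a}ad^*(v\|b_1)$. The claim is that $B(t,v)\le\Eq_1(t)$. All estimates below are uniform in $t$ and $v$.

Assume first that $p\le t\le\bar p$. Take $r_0=\eta_1(t/\bar t)^{\bar a}$ and $r_1=1/b_0$ in (\ref{E:cross}). Since $b_0\ln(1+1/b_0)+b_0=o(p)$,
$$
H_{b_0}(t,v)\le\bar tr_0+tv\ln(1+1/r_0)+o(p).
$$
Set $\sigma=\frac a{\bar a}\ln(1+1/r_0)$. The maximum over $v$ of $\sigma v-d(v\|b_1)$ is $\ln(\bar b_1+b_1e^\sigma)\le b_1e^\sigma$. It is attained at $v^*=b_1e^\sigma/(\bar b_1+b_1e^\sigma)\le b_1e^\sigma$. Now $r_0\le\eta_1p^{-\bar a}\to0$, and
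$$
b_1e^\sigma=\eta_1(\bar t/t)^a(1+r_0)^{a/\bar a}\le(1+o(1))\,\eta_1p^{-a}\to0 .
$$
So $v^*<\gamma$ for small $p$, and the concave function $\sigma v-d^*(v\|b_1)$ has the same maximum. It follows that
\begin{align}
B(t,v)&\le\bar tr_0+\frac{\bar a}a\,t\,b_1e^\sigma+o(p)\nonumber\\
&=(\bar\gamma+o(1))\,h(p)\,e^{h(a)}\,t^{\bar a}\,\bar t^{\,a}+o(p).\label{E:B}
\end{align}
Let $t_0=\exp(-\sqrt{\ln(1/p)})$. Three ranges of $t$ are considered.

If $\min(t,\bar t)\ge t_0$, then (\ref{E:B}) is at most $(\bar\gamma+o(1))h(p)$, because $t^{\bar a}\bar t^{\,a}\le e^{-h(a)}$. On the other hand, the channel flips the bit with probability $p$, and the true value then has posterior probability at most $p/(t_0\bar p)$. So $\Eq_1(t)\ge p\ln(t_0\bar p/p)=(1-o(1))h(p)$, and the claim holds.

If $p\le\min(t,\bar t)<t_0$, then (\ref{E:B}) is $o(p)$. The function $\Eq_1$ is concave and symmetric about $1/2$, so $\Eq_1(t)\ge\Eq_1(p)$. At $t=p$, the output $1$ has probability $2p\bar p$ and leaves a uniform posterior. Thus $\Eq_1(t)\ge2p\bar p\ln2$, and the claim holds.

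Finally, let $\min(t,\bar t)<p$. For fixed $v$, the function $h(t)-B(t,v)$ is a mutual information plus a nonnegative linear function of $t$. It is therefore concave and nonnegative on $[0,1]$. By (\ref{E:B}), its values at $p$ and $\bar p$ are at least $h(p)-o(p)\ge p\ln(1/p)\ge pD$. Concavity and Lemma~\ref{L:quad} then give
$$
h(t)-B(t,v)\ge D\min(t,\bar t)\ge h(t)-\Eq_1(t),
$$
which is the claim.
\end{proof}

\end{document}
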